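# The Width of Shallow RNNs: Nearly Tight Bounds for Simulating FastRNN

Claude

*Autonomous unpublished manuscript*

## Abstract

A Shallow RNN (ShaRNN) cuts a sequence of length $T$ into bricks of length $k$, summarizes each brick independently, and combines the summaries in a second layer. We determine, up to powers of $\log T$, how wide the summaries must be to reproduce the final state of a FastRNN with step size $1/T$, bounded weights and bounded inputs. For a fixed number $d\ge4$ of ReLU units, the worst-case width needed for error $\epsilon$ is
$$\epsilon^{-1/2}+(k/T)^{3/5}\epsilon^{-4/5}\quad\text{bits},$$
provided $\epsilon$ is small and this quantity is below a constant fraction of $k$. Bricks of length at most $\sqrt T$ therefore have exponent $1/2$, and the multi-layer ShaRNN with constant brick size has exponent $4/5$. Neither exponent depends on $d$. The lower bound also holds for any continuous first layer, such as an LSTM with unlimited precision. The upper bounds need no assumption on Hessians. For $k\le\sqrt T$, and for randomized summaries of any brick length measured by expected size, our bounds also match in their dependence on $d$.

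## 1 Introduction

We study how much memory it takes to cut the recurrence of an RNN. On a small device, memory decides whether a model can be deployed at all.

Dennis et al. [4] introduced ShaRNN to speed up time-series classification on such devices. Its first layer reads a brick without knowing the state in which the original RNN would enter it. Bricks can then be processed in parallel and reused across sliding windows. With $k=\sqrt T$, a new window costs $O(\sqrt T)$ cell updates. With many layers of constant brick size, it costs $O(\log T)$.

These counts do not say how large the cells must be. The approximation results of [4] store Taylor coefficients of the map that a brick induces on hidden states. For FastRNN [7], their Claim 4 assumes that this map has Hessian $O(\epsilon)$. The accuracy is then set by the network and cannot be improved by spending more memory. For ReLU, the map is generally not differentiable at all.

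**Width.** A summary must describe a nonlinear map of $d$ variables, so one might expect its size to have an exponent that grows with $d$. We show that the exponent never exceeds $4/5$, and that four ReLU units already attain it.

**Brick size.** The value $k=\sqrt T$ was chosen in [4] to balance the running times of the two layers. It is also, in order of magnitude, the largest brick size for which the faster rate holds at every width up to $k$.

Our contributions are the following. They concern FastRNNs with step size $1/T$ and bounded weights and inputs, for $1\le n\le k\le T/2$.

- For a fixed ReLU FastRNN with $d\ge4$ units, a first layer with at most $cdn$ bits, or $cdn$ continuous real coordinates, has error $\Omega(n^{-2}+(k/T)^{3/4}n^{-5/4})$. Here $c>0$ is absolute and the later layers are arbitrary.
- With $\tilde O(dn)$ bits, an explicit construction attains this error for $k\le\sqrt T$. A non-explicit one attains it within a factor $O(\sqrt d)$ for every $k$, and extends to many layers.
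- With randomness, and width measured in expectation, the optimal root-mean-square error is the same expression multiplied by $\sqrt{k/T}$.

## 2 Related Work

**Summaries of Segments.** Besides the Taylor summaries of [4], truncated log-signatures are used to summarize segments of an input path [11]. Ferrucci, Perrée and Lyons [6] study how to trade signature degree against the number of segments to save memory. Our lower bounds apply to arbitrary summaries, and our upper bounds apply to non-smooth cells.

**Sketches of Hinge Functions.** The closest technical work concerns sums of ReLU functions without recurrence. Andoni et al. [1] sketch such sums to error $\epsilon$ in space $\tilde O(\epsilon^{-1/2})$ in dimension one and $\tilde O(\epsilon^{-4/5})$ in dimension two. Li, Lin and Woodruff [8] prove the tight bound $\tilde\Theta(\epsilon^{-2D/(D+3)})$ in every fixed dimension $D$, building on work on zonoids [3].

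Our two exponents are their cases $D=1,2$. We use the one-dimensional tree of [1] as a component, and our lower bound shares with [3, 8] the idea of making diagonal terms dominate a Gram matrix. Those results do not give our upper bounds, where the query has $d$ dimensions and each ReLU argument depends on all earlier outputs. On the lower side, we add the realization inside a FastRNN, the dependence on $k/T$ and $d$, and the case of unlimited precision.

**Recurrent Nets (Limits).** Merrill et al. [10] give complexity-theoretic barriers to parallelizing nonlinear RNNs. Pan, Hutter and Bölcskei [12] bound the metric entropy of classes of fading-memory systems. Here the system is fixed, the input is what gets compressed, and the bounds are unconditional.

We also use three standard ideas: randomized telescoping to remove bias [9, 14], merge-and-reduce [2], and the Borsuk–Ulam approach to continuous encoders [5].

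## 3 Problem Formulation and Proposed Constructions

We consider the FastRNN
$$h_t=(1-\alpha)h_{t-1}+\alpha\,\sigma(Uh_{t-1}+z_t),\qquad \alpha=1/T,\quad h_0=0\in\mathbb R^d,$$
where $z_t=Wx_t+b\in[-1,1]^d$. This is the scaling used in the proof of Claim 4 of [4].

Fix $\Lambda\ge2$. The network is *regular* if $\|U\|$, $|\sigma(0)|$, the Lipschitz constant of $\sigma$, and the total variation of $\sigma'$ are all at most $\Lambda$. For a suitable $\Lambda$ this covers ReLU, tanh, sigmoid, hard-tanh and swish. States are measured in the norm $|h|=\|h\|_2/\sqrt d$. Unless stated otherwise, constants $C,c>0$ depend only on $\Lambda$, and $\tilde O$ hides only such constants and powers of $\log T$.

Let $T=Jk$ with integers $J,k\ge2$, and put $\delta=k/T$. A ShaRNN applies one shared RNN $\mathcal R^{(1)}$ to each brick. A second layer $\mathcal R^{(2)}$ maps the $J$ summaries to an estimate $\hat h$. We use three notions of *width $m$*.

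- **Finite precision:** the state of $\mathcal R^{(1)}$, including any counters, has $m$ bits. Its transition function is arbitrary.
- **Continuous:** the summary is a continuous function of the brick with values in $\mathbb R^m$.
- **Randomized:** $\mathcal R^{(1)}$ uses fresh coins on each brick and outputs a string from a prefix-free set. On every brick its expected memory, including the output, is at most $m$ bits.

The *error* is the supremum over inputs of $|\hat h-h_T|$, or of $(\mathbb E|\hat h-h_T|^2)^{1/2}$ in the randomized case. Our question is: *what is the least error at a given width?* The answer is expressed through
$$\rho_\tau(n)=n^{-2}+\tau^{3/4}n^{-5/4}.$$
The first term dominates exactly when $n\le1/\tau$.

A *segment* of $\ell\le T$ inputs has *duration* $\tau=\alpha\ell$ and induces a map $\Phi$ from its entry state to its exit state. Put $H=\lceil3\log_2T\rceil$. All our constructions first round each input coordinate to the midpoint of one of the $2^H$ equal subintervals of $[-1,1]$. In all of them, the top layer has its state in $\mathbb R^d$.

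### 3.1 Sketched ShaRNN

Let $z_1,\dots,z_\ell$ be rounded scalars, and let $P(\gamma)=\alpha\sum_t\sigma(\gamma+z_t)$. Following [1], a *$(q,D)$-digest* is a forest whose nodes are the dyadic subintervals of $[-1,1]$ of depths $D,\dots,H$. Nodes of depth $H$ have unlimited capacity, and the others have capacity $q$. Each arriving number goes to the shallowest node that contains it and has room.

A nonempty node $v$ stores its count $n_v$ and its sum, and hence its mean $\bar z_v$. The digest represents the function
$$\hat P(\gamma)=\alpha\sum_v n_v\,\sigma(\gamma+\bar z_v).$$

**First layer.** Given a segment of length $\ell$ and a resolution $n\le\ell$, let $q$ be the largest power of two not exceeding $\max\{1,\ell/(nH^2)\}$. For each of the $d$ coordinates, the *sketch* holds:

- a $(q,\lceil\log_2n\rceil)$-digest of the whole segment;
- a $(q,0)$-digest of every aligned time block of length $q,2q,4q,\dots$ inside the segment.

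All of these are built in one pass.

**Second layer.** Choose an integer $1\le p\le n$. Put $\Delta=q\lceil\ell/(pq)\rceil$ and $t_j=\min\{j\Delta,\ell\}$ for $0\le j\le p'=\lceil\ell/\Delta\rceil$. Define functions $\hat P_j:\mathbb R^d\to\mathbb R^d$ coordinatewise:

- $\hat P_0=0$;
- for $0<j<p'$, $\hat P_j$ is the sum of the digests in the dyadic decomposition of the first $t_j$ steps;
- $\hat P_{p'}$ is the digest of the whole segment.

From an entry state $g_0=h$, compute
$$g_j=g_{j-1}+(\hat P_j-\hat P_{j-1})(Ug_{j-1})-\alpha(t_j-t_{j-1})g_{j-1},\tag{1}$$
and return $\hat\Phi(h)=g_{p'}$. The second layer applies these maps brick by brick.

**Claim 1.** *For every regular FastRNN and $1\le n\le k$, this ShaRNN with $p=n$ has finite-precision width $\tilde O(dn)$ and error at most $C(n^{-2}+\delta/n)$. If also $n\le T/k$, then $p=\lceil\delta n^2\rceil$ gives error at most $Cn^{-2}$, with at most $T/k+n^2$ multiplications by $U$ per window.*

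All proofs are in Appendix A.

### 3.2 Randomized ShaRNN

For long bricks, the term $\delta/n$ is not optimal. We cut each brick into about $\sqrt{n\delta}$ pieces and sketch each piece. With probability $2^{-j}$, a piece also receives a correction from a sketch that is $2^j$ times finer. The corrections are weighted to make each piece's estimated map unbiased, so the errors of successive pieces form a martingale.

**Claim 2.** *For every regular FastRNN and $1\le n\le k$, there is a randomized ShaRNN of width $\tilde O(dn)$ and error at most $C\sqrt\delta\,\rho_\delta(n)$.*

### 3.3 Deterministic ShaRNN for Long Bricks

With positive probability, the random sketch is accurate on a fine net of entry states. This gives a small codebook of segments whose maps approximate the map of every segment. The first layer repeatedly joins two codewords and replaces the result by one.

**Claim 3.** *For every regular FastRNN and $1\le n\le k$, there is a ShaRNN of finite-precision width $\tilde O(dn)$ and error at most $C\sqrt d\,\rho_\delta(n)$.*

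## 4 Analysis

We now show that these rates cannot be improved. For $d\ge4$, let $\mathcal N_d$ be the ReLU FastRNN with $z_t=x_t\in[-1,1]^d$ whose matrix $U$ consists of $\lfloor d/4\rfloor$ diagonal copies of
$$\begin{pmatrix}1&0&0&0\\1&1&0&0\\0&1&0&0\\0&0&1&1\end{pmatrix},$$
padded with zeros. It has $\|U\|\le2$, so it is regular.

**Claim 4.** *There is an absolute constant $c>0$ such that the following holds for all $d\ge4$, $J,k\ge2$ and $1\le n\le k$. Consider a ShaRNN for $\mathcal N_d$ of width at most $cdn$, with an arbitrary second layer.*

*(a) If it is finite-precision or continuous, its error is at least $c\rho_\delta(n)$.*

*(b) If it is randomized, its error is at least $c\sqrt\delta\,\rho_\delta(n)$.*

In each copy, the first two units hold a velocity and a position. The other two add up ReLU comparisons between that position and the input. During a short brick the position barely moves, so the summary faces a one-dimensional query. During a long brick the velocity matters too, and the query is a line in the plane.

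The multi-layer ShaRNN of [4] uses the same brick size $\kappa$ at each of $L$ layers. We define its width as the largest width below the top layer.

**Claim 5.** *Fix $\kappa\ge2$, and let $T=\kappa^L$, $L\ge2$ and $1\le n\le T/\kappa$. Constants may depend on $\kappa$. Every regular FastRNN has a multi-layer ShaRNN of finite-precision width $\tilde O(dn)$ and error at most $C\sqrt d\,n^{-5/4}$. For $\mathcal N_d$ with $d\ge4$, every finite-precision or continuous multi-layer ShaRNN of width at most $cdn$ has error at least $cn^{-5/4}$.*

Solving these bounds for the width gives Table 1.

Table 1: Least finite-precision width for error $\epsilon$, in the worst case over regular FastRNNs, up to powers of $\log T$. Here $d\ge4$ and $\kappa$ are fixed, and constants may depend on them.

| Architecture | Width | Range of $\epsilon$ |
|---|---|---|
| Two layers, $k\le\sqrt T$ | $\epsilon^{-1/2}$ | $Ck^{-2}\le\epsilon\le c$ |
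| Two layers, any $k\le T/2$ | $\epsilon^{-1/2}+\delta^{3/5}\epsilon^{-4/5}$ | $C\rho_\delta(k)\le\epsilon\le c$ |
| Multi-layer | $\epsilon^{-4/5}$ | $CT^{-5/4}\le\epsilon\le c$ |

**Case study with $k=\sqrt T$.** Claim 1 with $n=\lceil T^{1/4}\rceil$ gives error $O(T^{-1/2})$ and width $\tilde O(dT^{1/4})$, using $O(\sqrt T)$ multiplications by $U$ per window. By Claim 4, this error requires width $\Omega(dT^{1/4})$ on $\mathcal N_d$. An LSTM or GRU first layer with only $O(d)$ state coordinates has error on $\mathcal N_d$ that stays bounded away from zero as $T$ grows.

## 5 Limitations

The results concern worst-case inputs, so they are consistent with the good benchmark accuracy reported in [4]. Our cells are purpose-built, and we do not show that trained LSTMs reach the upper bounds. The codebooks behind Claims 3 and 5 bound the state size, but not the time or program size of a transition. We leave open whether their factor $\sqrt d$ can be removed. The lower bounds are for ReLU, and smooth activations may allow smaller summaries.

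## A Proofs

### A.1 Stability

The vector field $h\mapsto\sigma(Uh+z)-h$ is $C$-Lipschitz in $h$ and $z$, and its norm is at most $C(1+|h|)$. The discrete Gronwall inequality gives the following facts.

- A segment of duration $\tau\le1$ satisfies $\operatorname{Lip}(\Phi-\mathrm{id})\le C\tau$.
- Along a segment entered at $h$, each step moves the state by at most $C\alpha(1+|h|)$.
- All states reachable from $0$ within $T$ steps lie in a ball $\mathcal B$ of radius $C$.
- Rounding the inputs changes $h_T$ by at most $CT^{-3}$.

Since $T^{-3}\le\sqrt\delta\,n^{-2}$ for $n\le k$, we may assume rounded inputs in all the upper bounds.

Now cut a segment into pieces with maps $\Phi_j$ and durations $\tau_j$. Suppose that $y_j=\Phi_j(y_{j-1})$, $g_j=\Phi_j(g_{j-1})+\zeta_j$ and $g_0=y_0$. Then
$$|g_i-y_i|\le\Big|\sum_{j\le i}\zeta_j\Big|+C\sum_{j\le i}\tau_j|g_{j-1}-y_{j-1}|,$$
so Gronwall's inequality gives
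$$\max_i|g_i-y_i|\le C\max_i\Big|\sum_{j\le i}\zeta_j\Big|.\tag{2}$$
If $g_0\in\mathcal B$ and $|\zeta_j|\le C\tau_j(1+|g_{j-1}|)$, then also $|g_j|\le C$ for all $j$. These conditions hold in every use of (2) below.

### A.2 The Sketch

**Claim 6.** *A $(q,D)$-digest of $\ell$ numbers has at most $2^D+2\ell/q$ nonempty nodes. Its error $E=\hat P-P$ satisfies $\sup|E|\le C\alpha q2^{-D}$ and $\operatorname{Lip}E\le C\alpha qH$. If $q=1$, then $E=0$.*

*Proof.* A nonempty node that is not a root has a full parent, and at most $\ell/q$ nodes are full. This proves the size bound. A node holding only one distinct value makes no error, which covers depth $H$ and the case $q=1$.

First let $\sigma$ be ReLU. A node with interval $I$ makes no error unless $-\gamma$ lies in the interior of $I$, because otherwise $z\mapsto\sigma(\gamma+z)$ is affine on $I$. At most one node per depth is affected. Its error is at most $\alpha q|I|$, and the slope of its error is at most $\alpha q$ in absolute value. Summing over depths gives both bounds.

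A general regular $\sigma$ equals, on any compact interval, an affine function plus the integral of $(\cdot-\theta)_+\,d\sigma'(\theta)$ over that interval. Digests are exact for affine functions. Hence $E(\gamma)=\int E^{\mathrm{ReLU}}(\gamma-\theta)\,d\sigma'(\theta)$, and both bounds grow by a factor of at most $\Lambda$. □

**Claim 7.** *For $1\le p\le n\le\ell\le T$, the sketch of Section 3.1 uses $O(dnH^4)$ bits. For every $h$,*
$$|\hat\Phi(h)-\Phi(h)|\le C\Big(\frac{\tau}{n^2}+\frac{\tau^2}{p}\Big)(1+|h|).$$

*Proof.* We have $\ell/q\le2nH^2$. There are at most $H$ block lengths, and the digests of each length have at most $3\ell/q$ nodes in total per coordinate. The digest of the whole segment has $O(nH^2)$ nodes. A node takes $O(H)$ bits, which proves the size bound.

Since $q\le\ell/p$, we have $\ell/p\le\Delta\le2\ell/p$ and $p'\le p$. Let $P_j(\gamma)=\alpha\sum_{t\le t_j}\sigma(\gamma+z_t)$ and $E_j=\hat P_j-P_j$. Either $q=1$ and every $E_j$ vanishes, or $\alpha q\le\tau/(nH^2)$. A prefix uses at most $H$ digests, so Claim 6 gives
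$$\sup|E_j|\le C\tau/n,\qquad\operatorname{Lip}E_j\le C\tau/n,\qquad\sup|E_{p'}|\le C\tau/n^2.\tag{3}$$
These bounds hold coordinatewise, and therefore in the norm $|\cdot|$.

Write (1) as $g_j=g_{j-1}+\hat A_j(g_{j-1})$. Define $A_j$ in the same way with $P$ in place of $\hat P$. By (3) and $p\le n$, we have $\operatorname{Lip}\hat A_j\le C\tau/p$.

Let $y_j$ be the true state after $t_j$ steps, and let $M=1+|h|$. Between consecutive checkpoints the true state moves by at most $CM\tau/p$. Therefore
$$|y_j-y_{j-1}-A_j(y_{j-1})|\le CM\tau^2/p^2.$$
Summation by parts gives
$$\sum_{j=1}^i(\hat A_j-A_j)(y_{j-1})=E_i(Uy_{i-1})+\sum_{j=1}^{i-1}\big[E_j(Uy_{j-1})-E_j(Uy_j)\big].$$
By (3), each bracket has norm at most $CM\tau^2/(np)$. Combining these estimates,
$$|g_i-y_i|\le\sup|E_i|+\frac{CM\tau^2}{p}+\frac{C\tau}{p}\sum_{j<i}|g_j-y_j|.\tag{4}$$

We use (4) twice. First, Gronwall's inequality and the first bound in (3) give $|g_i-y_i|\le CM\tau/p$ for every $i$. Second, we substitute this into the sum in (4) for $i=p'$ and use the last bound in (3). The result is $|g_{p'}-y_{p'}|\le C\tau/n^2+CM\tau^2/p$. □

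*Proof of Claim 1.* Apply (2) with the bricks as pieces. By Claim 7, the error is at most
$$CJ(\delta/n^2+\delta^2/p)=C(n^{-2}+\delta/p).$$
Taking $p=n$ gives the first statement. If $n\le1/\delta$, then $p=\lceil\delta n^2\rceil\le n$, the error is at most $Cn^{-2}$, and the number of multiplications is at most $Jp\le J+n^2$. □

### A.3 Randomized Sketches and Codebooks

**Claim 8.** *For every $n\ge1$, a segment of duration $\tau$ has a one-pass random sketch of expected size $\tilde O(dn)$ whose decoder $\Psi$ satisfies, for every $h$,*
$$\mathbb E\Psi(h)=\Phi(h),\qquad|\Psi(h)-\Phi(h)|\le C\Big(\frac\tau{n^2}+\frac{\tau^2}n\Big)(1+|h|)\quad\text{surely}.$$

*Proof.* For $0\le j\le H$, let $\Phi^{(j)}$ be the decoder of Claim 7 with both the resolution and $p$ equal to $n_j=2^jnH$. If $n_j>\ell$, store the segment itself and let $\Phi^{(j)}=\Phi$. In particular, $\Phi^{(H)}=\Phi$.

Draw independent $\xi_j\sim\mathrm{Bernoulli}(2^{-j})$ before reading the segment, and set
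$$\Psi=\Phi^{(0)}+\sum_{j=1}^H2^j\xi_j\big(\Phi^{(j)}-\Phi^{(j-1)}\big).$$
The expectation telescopes to $\Phi$. With $\eta=C(\tau/n^2+\tau^2/n)(1+|h|)$, Claim 7 gives $|\Phi^{(j)}(h)-\Phi(h)|\le2^{-j}\eta/H$. Each summand thus has norm at most $3\eta/H$, and $|\Psi(h)-\Phi(h)|\le4\eta$.

Sketch $j$ has size $\tilde O(2^jdn)$ and is needed with probability at most $2^{1-j}$, which gives the expected size. We output the coins followed by the needed sketches, each padded to its maximum length. This encoding is prefix-free. □

**Splitting a segment.** Given a segment of length $\ell$ and a budget $n\le\ell$, cut it into $s=\lceil\sqrt{n\tau}\rceil\le n$ nearly equal pieces. Each has duration at most $2\tau/s$. Apply Claim 8 independently to each piece with resolution $\lceil n/s\rceil$, and compose the decoders. The total expected size is $\tilde O(dn)$.

Fix an entry state in $\mathcal B$. The coins of a piece are independent of the state entering it, so the defects $\zeta_j$ in (2) are martingale differences. They are surely bounded by $B=C(\tau s/n^2+\tau^2/(sn))$. Since $\sqrt{n\tau}\le s\le1+\sqrt{n\tau}$,
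$$\sqrt s\,B\le C\Big(\frac{\tau s^{3/2}}{n^2}+\frac{\tau^2}{n\sqrt s}\Big)\le C\tau\rho_\tau(n).\tag{5}$$

*Proof of Claim 2.* Split every brick in this way. The defects of all $Js$ pieces form one martingale difference sequence. By (2), Doob's $L^2$ inequality and (5),
$$\mathbb E|\hat h-h_T|^2\le CJsB^2\le CJ\delta^2\rho_\delta(n)^2=C\delta\rho_\delta(n)^2.\qquad\square$$

**Claim 9.** *For every $\ell\le T$ and $n\ge1$, there is a codebook of $2^{\tilde O(dn)}$ rounded segments of length $\ell$ with the following property. Each rounded segment of length $\ell$, with map $\Phi$, has a codeword whose map $\Phi'$ satisfies*
$$\sup_{h\in\mathcal B}|\Phi(h)-\Phi'(h)|\le C\sqrt{dH}\,\tau\rho_\tau(n).$$

*Proof.* If $n>\ell$, take all rounded segments. Otherwise use the split sketch above.

We need Pinelis's inequality [13, Theorem 3.5]: a Hilbert-space martingale that starts at zero and has $s$ increments, each of norm at most $B$, ever reaches norm $\lambda B\sqrt s$ with probability at most $2e^{-\lambda^2/2}$.

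The ball $\mathcal B$ has a $T^{-3}$-net with at most $e^{CdH}$ points. Take $\lambda=C\sqrt{dH}$ with $C$ large. By (2), (5) and a union bound, with probability at least $3/4$ the decoder has error at most $C\sqrt{dH}\,\tau\rho_\tau(n)$ at every net point. By Markov's inequality, with probability at least $1/2$ the sketch has at most twice its expected size. Assign to each segment a sketch with both properties.

For each sketch that occurs, put one segment assigned to it in the codebook. Two segments with the same sketch have maps that are close on the net. Both true maps are $C$-Lipschitz, so passing from the net to $\mathcal B$ adds at most $CT^{-3}\le C\tau\rho_\tau(n)$. □

*Proof of Claim 3.* Fix a balanced binary tree on the $k$ positions of a brick, and use Claim 9 with $nH^2$ in place of $n$. A leaf holds a rounded input. An internal node concatenates the segments held by its children and holds the codeword for that concatenation.

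Evaluating this tree from left to right takes a counter and $O(H)$ codeword indices, so the width is $\tilde O(dn)$. The second layer runs the true FastRNN on the root's codeword.

To bound the error, perform the replacements one at a time on the full input sequence, with children before parents. The sequence always remains a valid input, so the state entering a replaced segment lies in $\mathcal B$. The map of the remaining suffix is $C$-Lipschitz. A replacement of duration $\tau\le\delta$ therefore changes the final state by at most $C\sqrt{dH}\,\tau\rho_\delta(nH^2)$.

At each depth, the durations over all bricks sum to at most one. There are at most $H$ depths, and $\rho_\delta(nH^2)\le H^{-5/2}\rho_\delta(n)$. The total error is at most $C\sqrt d\,\rho_\delta(n)$. □

### A.4 Hard Inputs

Write $h^1,\dots,h^4$ for the units of one copy in $\mathcal N_d$. All states are nonnegative. We always use $z^4=0$, and we keep the preactivations of units 1 and 2 nonnegative. The updates are then exactly
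$$h^1\leftarrow h^1+\alpha z^1,\qquad h^2\leftarrow h^2+\alpha(h^1+z^2),$$
$$h^3+h^4\leftarrow h^3+h^4+\alpha(h^2+z^3)_+.$$

Fix a *query* $(u,v)\in[\frac18,\frac12]\times[0,\frac18]$, shared by all copies. We use three kinds of brick.

- **Setup.** The first $\lceil J/2\rceil$ bricks have total duration $\tau_0\ge1/2$. They use $z^1=v/\tau_0$, $z^3=-1$, and the constant $z^2$ that brings $h^2$ to $u$. Unit 1 contributes at most $v\le u$ to $h^2$, so this constant lies in $[0,1]$. Afterwards $(h^1,h^2)=(v,u)$.
- **Data.** A data brick uses $z^1=z^2=0$ and $z^3=-\theta_t$ at steps $t=0,\dots,k-1$. It adds $\alpha\sum_t(u+v\alpha t-\theta_t)_+$ to $h^3+h^4$. The thresholds may differ between copies, but do not depend on the query.
- **Reset.** A reset brick uses $z^1=0$, $z^2=-2v$ and $z^3=-1$. It returns $h^2$ from $u+v\delta$ to $u$. The preactivation of unit 2 stays at least $u-v\ge0$.

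After the setup, data and reset bricks alternate. There are $J'=\lceil\lfloor J/2\rfloor/2\rceil\ge J/5$ data bricks. Since $h^2<1$ throughout, a step with $z^3=-1$ adds nothing to $h^3+h^4$.

Let $\pi(h)$ list $h^3+h^4$ for all copies, so that $\|\pi(h)\|_2\le\sqrt2\|h\|_2$. For a data brick indexed by $a$, let $F_a(u,v)$ list its contributions to the copies. If the data bricks are $a_1,\dots,a_{J'}$, then
$$\pi(h_T)=\sum_{j=1}^{J'}F_{a_j}(u,v).\tag{6}$$

Call $a,a'\in[-1,1]^N$ *far* if $a'_i=\pm a_i$ for every $i$, and $a_i=-a'_i\in\{-1,1\}$ for at least $N/8$ indices. Given a distribution on queries, write $\|F\|_*^2=d^{-1}\mathbb E\|F(u,v)\|_2^2$.

**Claim 10.** *For $1\le n\le k$, there are an integer $N\ge cdn$, a continuous family of data bricks indexed by $[-1,1]^N$, and a distribution on queries, such that every far pair satisfies*
$$\|F_a-F_{a'}\|_*\ge c\,\delta\rho_\delta(n).$$

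*Proof.* In each copy we choose disjoint groups of steps, called *cells*, with one parameter in $[-1,1]$ per cell. Unused steps have $\theta_t=1$. Let $G\ge20$ be an absolute integer constant, to be fixed below.

**Case 1: $n\le(16G)^2/\delta$.** Here $\rho_\delta(n)\le Cn^{-2}$. Take $v=0$ and $u$ uniform on $[\frac18,\frac12]$. Put
$$Q=\max\{1,\lfloor n/2\rfloor\},\qquad w=\lfloor k/(2Q)\rfloor,\qquad r=1/(16Q).$$
Cell $i\le Q$ has centre $\beta_i=\frac14+(2i-1)r$. With parameter $a$, it uses each of the thresholds $\beta_i\pm r(1+a)/2$ for $w$ steps.

The difference between the cell's contributions at $a$ and at $-a$ vanishes outside $[\beta_i-r,\beta_i+r]$. These intervals have disjoint interiors. For $a=\pm1$, the difference is $\pm\alpha w(r-|u-\beta_i|)_+$, whose squared integral is $\frac23(\alpha w)^2r^3$.

We have $N=Q\lfloor d/4\rfloor\ge cdn$ and $\alpha w\ge\delta/(4Q)$. A far pair therefore satisfies $\|F_a-F_{a'}\|_*^2\ge c\delta^2n^{-4}$.

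**Case 2: $n>(16G)^2/\delta$.** Put
$$\ell=\big\lceil T\sqrt{\delta/n}\big\rceil,\quad r=\alpha\ell,\quad Q=\Big\lfloor\frac1{8Gr}\Big\rfloor,\quad\Gamma=\Big\lfloor\frac\delta{Gr}\Big\rfloor,\quad w=\lfloor\ell/Q\rfloor,\quad\mu=\alpha w.$$
Since $n\le k$, we have $\ell\ge\sqrt T$. It follows that
$$\sqrt{\delta/n}\le r\le2\sqrt{\delta/n}\le\delta/(8G).$$
Hence $Q,\Gamma\ge1$ and $Q\Gamma\ge n/(128G^2)$. Also $Q\le1/r\le\ell$, so $w\ge1$ and $\mu\ge r/(2Q)\ge r^2$.

The cells are the pairs $(i,j)$ with $1\le i\le Q$ and $0\le j<\Gamma$. Let $\beta_i=\frac14+iGr$ and $(\chi_0,\dots,\chi_3)=(1,-1,-1,1)$. With parameter $a$, cell $(i,j)$ sets
$$\theta_t=\beta_i+ar\chi_e\quad\text{at}\quad t=jG\ell+e\ell+(i-1)w+o,\qquad0\le e\le3,\quad0\le o<w.$$
These steps are distinct and less than $k$. We have $N=Q\Gamma\lfloor d/4\rfloor\ge cdn$.

Take $u$ uniform on $[\frac18,\frac12]$. Independently, give $v$ a fixed smooth density $\omega$ supported in $[\frac1{16},\frac18]$.

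The difference between a cell's contributions at $a$ and at $-a$ has the form
$$\phi(u,v)=\int(u+vx-\theta)_+\,d\nu(x,\theta),$$
where $x=\alpha t$. The signed measure $\nu$ has total variation at most $8\mu$. It is supported in the disc of radius $5r$ around the lattice point $(jGr,\beta_i)$.

Moreover, $\nu$ annihilates every polynomial $f(x,\theta)$ of degree at most two. Indeed,
$$f(x,\beta_i+ar\chi_e)-f(x,\beta_i-ar\chi_e)=2ar\chi_e\,\partial_\theta f(x,\beta_i).$$
The last factor is affine in $x$, and $\sum_e\chi_e=\sum_ee\chi_e=0$.

In particular, $\phi(\cdot,v)$ vanishes outside the interval spanned by the values of $\theta-vx$ on the support of $\nu$. That interval lies in $[\frac18,\frac12]$. Up to the constant density $8/3$ of $u$, we may thus work with
$$\langle\phi,\phi'\rangle=\iint\phi\,\phi'\,du\;\omega(v)\,dv,$$
where $u$ ranges over $\mathbb R$.

*Diagonal terms.* Let $a=1$; the case $a=-1$ only changes the sign. Fix $v$, and let $I$ be the interval on which $u+vjGr-\beta_i\in[-2r,-r]$. On $I$, the ReLU terms with threshold $\beta_i+r$ vanish. What remains of $\phi$ is $-\alpha$ times a sum of $w$ translates of
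$$y\mapsto\sum_e\chi_e(y+evr)_+.$$
This function is a nonnegative trapezoid with support $[-3vr,0]$ and area $2v^2r^2$. Each of the translates is supported in $I$, because $4v\le1$. Thus $|\int_I\phi\,du|=2\mu v^2r^2$.

Since $I$ has length $r$, Cauchy–Schwarz gives $\int\phi^2du\ge4\mu^2v^4r^3$. Hence
$$\langle\phi,\phi\rangle\ge c_0\mu^2r^3,\qquad c_0=4\cdot16^{-4}.\tag{7}$$

*Cross terms.* Consider two different cells of one copy, with arbitrary parameters. For fixed $v$, let $\nu_v,\nu'_v$ be the images of their measures under $y=\theta-vx$. Both annihilate affine functions. So $\phi$ has compact support, $\partial_u^2\phi=\nu_v$, and
$$\phi'(u,v)=\tfrac12\int|u-y'|\,d\nu'_v(y')=\partial_u^2\Big[\tfrac1{12}\int|u-y'|^3\,d\nu'_v(y')\Big].$$
Integrating by parts twice and averaging over $v$ gives
$$\langle\phi,\phi'\rangle=\iint K(\mathbf p-\mathbf p')\,d\nu(\mathbf p)\,d\nu'(\mathbf p'),\qquad K(x,\theta)=\tfrac1{12}\int|\theta-vx|^3\omega(v)\,dv.$$

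The kernel $K$ is positively homogeneous of degree three. It is also smooth away from the origin. For $x\ne0$ it equals $\frac1{12}|x|^3(|\cdot|^3*\omega)(\theta/x)$, and near a point $(0,\theta)$ with $\theta\ne0$ it is a polynomial. Its sixth derivatives at $\mathbf p$ are therefore at most $C\|\mathbf p\|_2^{-3}$.

Let $R\ge Gr$ be the distance between the two lattice points. The two discs are at distance at least $R/2$. Each measure annihilates quadratics, so Taylor's theorem, applied once in $\mathbf p'$ and once in $\mathbf p$, gives
$$|\langle\phi,\phi'\rangle|\le C\mu^2r^6R^{-3},$$
with $C$ independent of $G$. For a fixed cell, the sum over all other cells is at most
$$C\mu^2r^3G^{-3}\sum_{\mathbf m\in\mathbb Z^2\setminus\{0\}}\|\mathbf m\|_2^{-3}.$$
The series converges. Fix $G$ large enough that this is at most $c_0\mu^2r^3/16$.

*Conclusion.* For a far pair, each cell contributes either zero or a function $\phi$ as above. At least $N/8$ cells satisfy (7). Hence
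$$\|F_a-F_{a'}\|_*^2\ge\frac1d\Big(\frac N8-\frac N{16}\Big)c_0\mu^2r^3\ge cnr^7\ge c\,\delta^{7/2}n^{-5/2}.$$
In this case $\rho_\delta(n)\le2\delta^{3/4}n^{-5/4}$, so the claim follows. □

### A.5 Lower Bounds

*Proof of Claim 4.* Take the family of Claim 10, and let $S=c\delta\rho_\delta(n)$ be its separation. Choose the constant in Claim 4 small enough that the width satisfies $m\le N/6$.

Let $\mathsf h$ denote binary entropy. A Hamming ball of radius $N/8$ has at most $2^{\mathsf h(1/8)N}<2^{2N/3}$ points. Greedy selection therefore gives a set $\mathcal C\subset\{-1,1\}^N$ of more than $2^{N/3}$ pairwise far vectors.

**(a)** We first find a far pair with the same summary. At finite precision, this follows from the pigeonhole principle on $\mathcal C$.

In the continuous case, let $V\subset\mathbb R^N$ consist of the value vectors $(f(1),\dots,f(N))$ of polynomials of degree at most $m$. Its dimension is $m+1$, and each nonzero vector in it has at most $m$ zero coordinates. By compactness, there is $\eta>0$ such that every unit vector $y\in V$ has at least $N-m$ coordinates of magnitude at least $\eta$.

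Let $a(y)$ be $y/\eta$ clipped coordinatewise to $[-1,1]$. This map is continuous and odd, and $a(y)$ and $a(-y)$ are always far. The Borsuk–Ulam theorem states that a continuous map from the $m$-sphere to $\mathbb R^m$ takes equal values at some antipodal pair. Applied to the summary of the brick $a(y)$, it gives the required pair.

For such a pair $a,a'$, fix a query with $d^{-1/2}\|F_a(u,v)-F_{a'}(u,v)\|_2\ge S$. Form one input with $a$ in every data brick, and another with $a'$. The second layer receives the same summaries in both cases. By (6), the two final states are at distance at least $J'S/\sqrt2$. One of the two errors is therefore at least $J'S/(2\sqrt2)\ge c\rho_\delta(n)$.

**(b)** Draw $a_1,\dots,a_{J'}$ independently and uniformly from $\mathcal C$, and draw the query independently. Let $Y_j$ be the summary of data brick $j$.

Condition on the query and on all summaries. The $a_j$ remain independent, and the law of $a_j$ depends only on $Y_j$. Conditional variances add, so (6) gives
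$$2\,\mathbb E|\hat h-h_T|^2\ge\sum_{j=1}^{J'}\mathbb E\big\|F_{a_j}-\mathbb E[F_{a_j}\mid Y_j]\big\|_*^2.\tag{8}$$

Guess $a_j$ by choosing the $a\in\mathcal C$ for which $F_a$ is closest to $\mathbb E[F_{a_j}\mid Y_j]$. Let $P$ be the probability of a wrong guess. The summary is prefix-free, so its entropy is at most $m\le\frac12\log_2|\mathcal C|$. Fano's inequality gives
$$\mathsf h(P)+P\log_2|\mathcal C|\ge\tfrac12\log_2|\mathcal C|.$$
Since $|\mathcal C|\ge2$, this implies $\mathsf h(P)+P\ge1/2$, and so $P\ge1/20$.

When the guess is wrong, the corresponding norm in (8) is at least $S/2$. Hence
$$\mathbb E|\hat h-h_T|^2\ge J'S^2/160\ge c\,\delta\rho_\delta(n)^2.$$
The supremum over inputs is at least this average. □

*Proof of Claim 5.* For the upper bound, repeat the proof of Claim 3 with a $\kappa$-ary tree. Each layer below the top buffers its $\kappa$ inputs and outputs the codeword for their concatenation. The top layer runs the true FastRNN on the $\kappa$ codewords it receives. The error is at most $C\sqrt d\,\rho_{1/\kappa}(n)\le C\sqrt d\,n^{-5/4}$.

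For the lower bound, the first $L-1$ layers together form one shared encoder for bricks of length $T/\kappa$. The proof of Claim 4(a) uses only the output of that encoder. Applying it with $\delta=1/\kappa$ gives error at least $c\kappa^{-3/4}n^{-5/4}$. □
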